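# Optimal Gap-Dependent Regret in Prediction with Limited Advice under Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online learning with $K$ arms when the agent observes the losses of $M$ arms of its choice in each round. The setting ranges from decoupled bandits ($M=1$) to prediction with expert advice ($M=K$). For stochastic losses the regret stays bounded as the horizon grows, but the existing bounds can be loose when the gaps are unequal. We determine the optimal regret up to universal constants for every $M$, every profile of gaps $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$, and every amount $C$ of adaptive corruption. It is
$$H+\frac WM+\min\left\{C,\sqrt{C\left(H+\frac SM\right)}\right\},$$
where $H=\sum_{k\ge2}1/(k\Delta_{(k)})$, $W=\max_{k\ge2}k/\Delta_{(k)}$ and $S=\sum_{k\ge2}1/\Delta_{(k)}$. One policy attains this rate without knowing the gaps, the corruption or the horizon, and it also has the minimax adversarial regret. The matching lower bound holds over environments whose gaps are at least the given ones. In particular, the optimal regret can have a linear phase in $C$, so bounds of the usual form $X+\sqrt{CX}$ cannot be tight in general.

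## 1 Introduction

Prediction with expert advice is a basic model of sequential decision making. An agent repeatedly follows one of $K$ arms, or experts, and is compared with the best fixed arm (Cesa-Bianchi and Lugosi, 2006). The classical model reveals all $K$ losses after each round. When evaluating an expert is expensive, the agent may be able to look at only $M$ of them. This problem is called prediction with limited advice (Seldin et al., 2014). The case $M=1$, where the observed arm may differ from the played one, is called the decoupled bandit problem (Avner et al., 2012).

Two regimes have received most of the attention. For adversarial losses, the minimax regret over $T$ rounds has order $\sqrt{T(K/M+\log K)}$ (Seldin et al., 2014; Yun et al., 2018). For stochastic losses, the regret can be bounded independently of $T$ in terms of the gaps $\Delta_i$ between the arms and the best arm. The corrupted model of Lykouris et al. (2018) connects the two by letting an adversary change stochastic losses by a total amount $C$.

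With full information, Hedge has stochastic regret $O(\log K/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap (Mourtada and Gaïffas, 2019). Amir et al. (2020) showed that corruption adds $O(C)$. Ito (2021) improved this term to $O(\sqrt{C\log K/\Delta_{\min}})$ and proved a matching lower bound in terms of $\Delta_{\min}$.

With few observations, Thune and Seldin (2018) obtained stochastic regret $O(K\sum_i1/\Delta_i)$ from one observation in addition to the played arm. For decoupled bandits, Rouyer and Seldin (2020) obtained $O(K/\Delta_{\min})$ together with the optimal adversarial rate, and Kim et al. (2026) did so with a perturbed-leader policy. Jin et al. (2023) gave a bound with leading terms $J+\sqrt{CJ}$, where $J=\sqrt{K\sum_i\Delta_i^{-2}}$.

These results concern the two ends of the range of $M$, and at both ends they can be loose for unequal gaps. They do not tell how many observations a given problem needs, or whether corruption changes that number.

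**Contribution.** We answer both questions by characterizing the optimal regret jointly in the gaps, the corruption and the number of observations.

- We construct a policy whose regret is at most a universal constant times the expression in the abstract, and prove a matching lower bound for every gap profile, $C$ and $M$.
- For full information, the optimal regret is $\Theta(H+\sqrt{CH})$. The quantity $H$ is at most $\log K/\Delta_{\min}$ and can be smaller by a factor of order $\log K$.
- For limited advice, different functions of the gaps govern small and large corruption. As $C$ grows, the optimal regret is first constant, then linear, and finally of order $\sqrt C$.

**Organization.** Section 2 formulates the problem, and Section 3 describes the policy. Section 4 states the theorems and compares them with earlier bounds. The appendices contain all proofs.

## 2 Preliminaries

In this section, we define the protocol and the quantities that appear in our bounds.

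### 2.1 Notation and protocol

Let $K\ge2$ and $M\in[K]:=\{1,\dots,K\}$. In round $t$, the environment chooses a distribution on $[0,1]^K$ with mean $\mu_t$, as a function of the whole past. The agent chooses an arm $I_t$ to play and at most $M$ arms to observe. A loss vector is drawn from the chosen distribution, independently of the agent's current choices, and the agent sees the selected coordinates. The regret is
$$R_T=\max_{v\in[K]}\mathbb E\sum_{t=1}^T(\mu_{t,I_t}-\mu_{t,v}).$$
If the played arm must be among the observed ones and $M\ge2$, our results are unchanged, since one can run the policy with $M-1$ observations.

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if both directions hold. Also, $a\vee b=\max\{a,b\}$.

### 2.2 Gaps and corruption

A *gap vector* is a vector $\Delta\in[0,1]^K$ with exactly one zero entry, whose index we denote by $u$. Its entries in increasing order are $\Delta_{(k)}$. An environment is *$C$-close to $\Delta$* if
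$$\mathbb E\sum_{t=1}^Tc_t\le C,\qquad c_t:=\max_i|\mu_{t,i}-\mu_{t,u}-\Delta_i|.$$
The case $C=0$ contains i.i.d. losses and the stochastically constrained regime of Wei and Luo (2018). An i.i.d. sequence whose loss vectors are corrupted by a total of $C/2$ in the supremum norm is $C$-close to its gap vector.

For a distribution $x$ on the arms, let $\Delta(x)=\sum_ix_i\Delta_i$. Let $G_T=\mathbb E\sum_{t\le T}\Delta_{I_t}$. In a $C$-close environment,
$$G_T-C\le R_T\le G_T+2C.\tag{1}$$
Our bounds use
$$H=\sum_{k=2}^K\frac1{k\Delta_{(k)}},\qquad W=\max_{2\le k\le K}\frac k{\Delta_{(k)}},\qquad S=\sum_{k=2}^K\frac1{\Delta_{(k)}},\qquad S_M=H+\frac SM,$$
and
$$\mathcal R(\Delta,C,M)=H+\frac WM+\min\{C,\sqrt{CS_M}\}.$$
The definitions give $W/2\le S\le W\log K$ and $S/K\le H\le W$.

### 2.3 Requests

Our policy has several components that share the observations. We describe them through *requests*. A request for arm $i$ in round $t$ returns a number in $[0,1]$ whose conditional mean, given the past and the current choices of all components, is $\mu_{t,i}$. Answers to different requests may be dependent.

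Up to $8M$ requests can be simulated with $M$ observations. We split them into eight batches of size at most $M$, observe one batch chosen uniformly, and answer $0$ to the others. The components then face the means $\mu_t/8$. This divides the regret, the gaps and the corruption by $8$, which affects only universal constants.

## 3 Ranked Clocks with Soft Racing

In this section, we build the policy from two components. Ranked Clocks (RC) handles large corruption, and Soft Racing (SR) handles small corruption.

### 3.1 The use of ranked clocks

RC is a follow-the-regularized-leader (FTRL) policy. Like the policies of Jin et al. (2023), it uses Tsallis-type terms with arm-dependent weights. The weight of an arm here depends on how much it has been played and on how many other arms reached that amount earlier.

Let $p_t$ be the distribution of $I_t$. We call $j_t\in\arg\max_ip_{t,i}$ the *leader* and the other arms *challengers*. Put $w_r=1/r+1/M$. The *clock* of arm $i$ is
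$$P_{t,i}=w_i+\sum_{s<t}p_{s,i}\mathbb 1[i\ne j_s],$$
and $P_{t,[r]}$ is the $r$-th largest clock.

For each $k\in\mathbb Z$, order the arms by the first round in which their clock is at least $4^k$, breaking ties by index. Arm $i$ *holds the ticket $(k,r)$* in round $t$ if $4^k\le P_{t,i}<4^{k+1}$ and $i$ is $r$-th in this order. A ticket is only ever held by one arm. Let $\mathcal T_t$ be the set of triples $(i,k,r)$ such that $i$ has held $(k,r)$ in some round up to $t$.

A challenger holding $(k,r)$ is *light* if $p_{t,i}\le1/r$, and *heavy* otherwise. A heavy challenger has *scale* $l$ if $2^{-l-1}<p_{t,i}\le2^{-l}$, in which case $2\le2^l<r\le K$. For each $l\ge1$ with $2^l<K$, let $Q_{t,l}$ be one plus the total probability given to heavy challengers of scale $l$ before round $t$.

The regularizer is
$$\psi_t(p)=\sum_ip_i\log p_i+\sum_{r=1}^K\sqrt{w_rP_{t,[r]}}\,\phi_r(p)+\sum_l\sqrt{Q_{t,l}}\,\phi_{2^l}(p)+\sum_{(i,k,r)\in\mathcal T_t}2^k\sqrt{w_r}\,\chi(rp_i),\tag{2}$$
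where
$$\phi_r(p)=\sum_i\frac{1-\sqrt{1+rp_i}}r,\qquad \chi(y)=\begin{cases}y-2\sqrt y,&y\le1,\\-1,&y>1.\end{cases}$$
Both functions are convex and take values in $[-1,0]$. The last sum in (2) gives an individual arm curvature at probabilities below $1/r$. The terms $\phi_r$ provide curvature at larger probabilities, and their cost is shared by all arms.

> **Algorithm 1: Ranked Clocks (RC).** In round $t$:
> 1. Let $p_t$ minimize $\langle p,\sum_{s<t}\hat\ell_s\rangle+\psi_t(p)$ over the simplex, and play $I_t\sim p_t$.
> 2. For an arm $i$ holding $(k,r)$, put $\beta_{t,i}=2^k\sqrt{rw_r}$ and $f_{t,i}=p_{t,i}^{3/4}\beta_{t,i}^{-1/2}$. Let $F_t$ be the sum of $f_{t,i}$ over challengers with $p_{t,i}\le1/M$.
> 3. For these challengers set $q_{t,i}=\min\{1,Mf_{t,i}/F_t\}$. For all other arms set $q_{t,i}=1$.
> 4. Request each arm $i$ with probability $q_{t,i}$. Let $\hat\ell_{t,i}$ be the answer divided by $q_{t,i}$, or $0$ if $i$ is not requested.

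Since $\sum_iq_{t,i}\le3M$, systematic sampling realizes these probabilities with at most $3M$ requests.

### 3.2 The use of soft racing

We first describe SR on a single group of arms, writing $K$ for its size. SR samples apparently bad arms less often but never discards them, as in the algorithm of Gupta et al. (2019). Following Karnin et al. (2013), it measures gaps against a separately computed reference. It finds the reference by running FTRL with Tsallis entropy (Audibert and Bubeck, 2009) on random subsets of different sizes. Such subsets help when many arms are good, as in Katz-Samuels and Jamieson (2020).

For $g\in[0,\infty)^K$, define
$$\Phi(\gamma;g)=\gamma^{-2}+\gamma^{-1/2}\sum_i(g_i\vee\gamma)^{-3/2}.$$
This function decreases continuously from $\infty$ to $0$ as $\gamma>0$ increases. Let $\kappa$ be a small universal constant with $1/\kappa\in\mathbb N$, fixed in Appendix C.

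To *estimate a distribution $x$ at rate $\omega$* over $L$ rounds, we request an arm drawn from $x$ with probability $\omega$ in each round. The estimate is the sum of the answers divided by $\omega L$, clipped to $[0,1]$. Estimates whose rates sum to at most one share one request per round.

> **Algorithm 2: Soft Racing (SR) on one group.** Start with $g_{0,i}=1$. Epoch $s=0,1,\dots$ has three blocks of $L_s=B_s/\kappa^2$ rounds each, where $B_s=2^s(K+1)$. Define $\gamma_s$ by $\Phi(\gamma_s;g_s)=B_s$. Put $d_{s,i}=g_{s,i}\vee\gamma_s$ and $n_s=B_s\gamma_s^2$, and let $\pi_s$ be the distribution with $\pi_{s,i}\propto d_{s,i}^{-3/2}$.
> 1. **Races.** Draw $a_1,a_2,\dots$ independently from $\pi_s$. For each $k\ge0$ with $2^k\le L_s$, put $A_k=\{a_1,\dots,a_{2^k}\}$ and $\omega_k=\frac1{13}\min\{2^k/n_s,n_s/2^k\}^{1/4}$. Race $k$ runs FTRL on $A_k$ with regularizer $-2\sqrt{L_s/\omega_k}\sum_i\sqrt{p_i}$. In each round at most one race is served, race $k$ with probability $\omega_k$. It requests an arm from the equal mixture of its iterate and the uniform distribution on $A_k$. Its loss estimates are importance weighted, including the factor $\omega_k$. Let $x_k$ be the average of its $L_s$ iterates.
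> 2. **Selection.** Estimate each $x_k$ at rate $2^{-k/2}/4$. Let $y_s$ be the $x_k$ that minimizes its estimate plus $2^{k/2}/\sqrt{L_s}$.
> 3. **Update.** Estimate each arm $i$ at rate $\pi_{s,i}$ and $y_s$ at rate $1$, obtaining $\hat m_i$ and $\hat m_0$. Set $g_{s+1,i}=(\hat m_i-\hat m_0)\vee(d_{s,i}/8)$.
>
> In epoch $0$, play a fixed arm. In epoch $s+1$, play from $\bar y_s$, which is the point mass at an arm $i$ with $y_{s,i}>1/2$ if there is one, and $y_s$ otherwise.

The rates in each of the first two blocks sum to less than one, so Algorithm 2 makes at most two requests per round.

For general $M$, SR uses two layers, as Yun et al. (2018) do for adversarial losses. It assigns the arms independently and uniformly to $M$ groups and runs Algorithm 2 in each nonempty group. A copy of RC with parameter $M$ treats these groups as its arms. To play or request a group, it draws an arm from the distribution that the group currently plays. Thus SR makes at most $3M$ requests per round.

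### 3.3 The use of disagreement

The final policy, RC-SR, runs RC and SR side by side and receives one proposed arm from each. If the proposals agree, it plays that arm. Otherwise it passes the round to a copy of RC with $K=M=2$, whose arms are "follow RC" and "follow SR". This copy is updated only in those rounds. Acting only when two proposals differ is a device also used in query by committee (Seung et al., 1992) and Thompson exploration (Lee et al., 2024). Here it ensures that the combination pays nothing in rounds where both components propose the best arm.

In total there are at most $6M+2\le8M$ requests, which we simulate as in Section 2.3.

## 4 Main Theoretical Results

In this section, we bound the regret of RC-SR and show that the bound is optimal.

### 4.1 Main theorems

The first theorem holds for every gap vector, whether or not it describes the environment.

**Theorem 1.** *For every environment, horizon $T$ and gap vector $\Delta$, RC satisfies $R_T\lesssim S_M+\sqrt{S_MG_T}$.*

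The second component replaces $S$ by $W$, at a linear cost in the corruption.

**Theorem 2.** *If the environment is $C$-close to $\Delta$, then SR satisfies $R_T\lesssim H+W/M+C$.*

Their combination obtains the better of the two guarantees.

**Theorem 3.** *RC-SR observes at most $M$ arms per round and depends only on $K$ and $M$. For every $T$, it satisfies $R_T\lesssim\sqrt{T(K/M+\log K)}$ in every environment, and*
$$R_T\lesssim\mathcal R(\Delta,C,M)$$
*in every environment that is $C$-close to a gap vector $\Delta$.*

Let $\mathcal E(\Delta,C)$ be the class of environments that are $C$-close to some gap vector $\Delta'$ with $\Delta'_{(k)}\ge\Delta_{(k)}$ for all $k$. Since $\mathcal R$ does not increase when gaps are enlarged, Theorem 3 holds uniformly over this class.

**Theorem 4.** *Let $M\in[K]$, $C\ge0$, and let $\Delta$ be a gap vector with $\Delta_{(K)}\le1/16$. There is $T_0=T_0(\Delta,C,M)$ such that, for all $T\ge T_0$, every policy with $M$ observations per round satisfies*
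$$\sup_{\mathcal E(\Delta,C)}R_T\gtrsim\mathcal R(\Delta,C,M).$$

The lower bound applies even to policies that know $T$, $C$ and the sorted gaps. It also holds when corruption is measured on realized i.i.d. loss vectors, as shown in Appendix E.

### 4.2 Comparison with earlier bounds

#### 4.2.1 Full information

For $M=K$, we have $\mathcal R\asymp H+\sqrt{CH}$. Since $H\le\log K/\Delta_{(2)}$, this implies the bound of Ito (2021). If one gap equals $\delta$ and the others are constant, then $H\asymp1/\delta+\log K$, whereas the earlier bound involves $(\log K)/\delta$.

#### 4.2.2 The three phases

As a function of $C$, the optimal regret is
$$\mathcal R\asymp\begin{cases}H+W/M,&C\lesssim H+W/M,\\ C,&H+W/M\lesssim C\lesssim S_M,\\ \sqrt{CS_M},&C\gtrsim S_M.\end{cases}$$
For example, let $\Delta_{(k)}=k/(16K)$ for $k\ge2$. Then $H\asymp W\asymp K$ and $S\asymp K\log K$. For constant $M$, the regret is linear in $C$ between $K$ and $K\log K$, so no bound of the form $X+\sqrt{CX}$ is tight for all $C$.

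For $M=1$ and a unique best arm, our bound is never worse in order than that of Jin et al. (2023), because $S\le J$. With one gap of order $1/K$ and the others constant, $S\asymp K$ while $J\asymp K^{3/2}$.

#### 4.2.3 The number of observations

Without corruption, the full-information regret is attained up to constants exactly when $M\gtrsim W/H$. It is attained at all corruption levels exactly when $M\gtrsim S/H$. For equal gaps, both thresholds have order $K/\log K$. For the linearly spaced gaps above, one observation suffices without corruption, but order $\log K$ observations are necessary with it.

## 5 Conclusion

We determined the gap-dependent regret of prediction with limited advice for every number of observations and every level of adaptive corruption. A single policy attains it together with the minimax adversarial rate. Our gap-dependent results assume a unique best arm, and the constants are not optimized. The lower bound on the corruption term uses an adversary that reacts to past observations, and we leave open whether oblivious corruption is cheaper.

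## A Additional notation and standard facts

We write $\mathbf e_v$ for the point mass at $v$.

**FTRL.** Let $\psi_t(p)=\sum_i\psi_{t,i}(p_i)$ be convex, differentiable for positive $p_i$, and nonpositive on the simplex, with $\psi'_{t,i}(0+)=-\infty$. Let $\mathcal D_{t,i}$ be the Bregman divergence of $\psi_{t,i}$. Let $z_t$ differ from $\hat\ell_t$ by any multiple of the all-ones vector. Then the FTRL iterates satisfy
$$\sum_{t=1}^T\langle p_t-\mathbf e_v,\hat\ell_t\rangle\le\max(-\psi_1)+\sum_{t=1}^T\max(\psi_t-\psi_{t+1})+\sum_{t=1}^T\sum_i\mathrm{st}_{t,i},\tag{3}$$
where the maxima are over the simplex and
$$\mathrm{st}_{t,i}=\max_{x\in[0,1]}\{z_{t,i}(p_{t,i}-x)-\mathcal D_{t,i}(x,p_{t,i})\}.$$
Indeed, let $\Psi_t$ be the objective minimized by $p_t$. Since $p_t$ is interior,
$$\Psi_{t+1}(p_{t+1})-\Psi_t(p_t)=\sum_i\mathcal D_{t,i}(p_{t+1,i},p_{t,i})+\langle p_{t+1},\hat\ell_t\rangle+(\psi_{t+1}-\psi_t)(p_{t+1}).$$
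Summing and using $\Psi_{T+1}(p_{T+1})\le\sum_t\hat\ell_{t,v}$ gives (3).

**Concentration.** Suppose that $X_1,\dots,X_L\in[0,b]$ have conditional means $m_t\le1$. Their conditional variances are at most $b$, so the inequality of Freedman (1975) gives
$$\mathbb P\Big[\Big|\sum_t(X_t-m_t)\Big|>y\Big]\le2\exp\Big(-\frac{y^2}{2bL+2by/3}\Big).\tag{4}$$
In particular, the $L^4$ norm of the sum is $\lesssim\sqrt{bL}+b$.

Let $\hat m$ be the estimate of $x$ at rate $\omega$ over $L$ rounds. Its error is at most one because of the clipping, so (4) gives
$$\Big|\hat m-\frac1L\sum_t\langle x,\mu_t\rangle\Big|=\frac Z{\sqrt{\omega L}},\qquad \mathbb P[Z>z]\le2e^{-3z^2/8}.\tag{5}$$
Both statements hold conditionally on the history before these $L$ rounds.

## B Proof of Theorem 1: Regret of ranked clocks

We drop the time index from the clocks in round $T+1$ and put
$$U=\sum_{r=1}^K\sqrt{w_rP_{[r]}},\qquad V=\sum_l\sqrt{Q_l}.$$

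**Lemma 5.** *RC satisfies $R_T\lesssim\mathbb E[U+V]$. The same holds if RC is run, and its regret is counted, only on a predictable subset of the rounds.*

**Lemma 6.** *For every gap vector and on every sample path, $U+V\lesssim S_M+\sqrt{S_M\sum_t\Delta(p_t)}$.*

Theorem 1 follows from these lemmas and Jensen's inequality.

### B.1 Proof of Lemma 5: Penalty and stability

For the second claim of the lemma, restrict every sum below to the chosen rounds.

**(1) Tickets.** If arm $i$ holds $(k,r)$ in round $t$, then
$$4^k\le P_{t,[r]}\qquad\text{and}\qquad w_r<4^{k+1}.\tag{6}$$
The first inequality holds because $r$ clocks have reached $4^k$. If the second failed, arms $1,\dots,r$ would all start with clocks at least $4^{k+1}$. The $r$-th arm in the order for $k$ would then be arm $r$, which never holds a ticket with this $k$.

Let $x_{k,r}(t)=p_{t,i}$ if a challenger $i$ holds $(k,r)$ in round $t$ and $p_{t,i}\le w_r$. Otherwise let $x_{k,r}(t)=0$. In the last round with $x_{k,r}(t)>0$, the clock of $i$ contains all earlier terms and is below $4^{k+1}$. Hence (6) gives
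$$\sum_tx_{k,r}(t)\le8\cdot4^k.\tag{7}$$
Summing a geometric series in $k$ for each $r$, we also get from (6) that
$$\sum_{(i,k,r)\in\mathcal T_{T+1}}2^k\sqrt{w_r}\le2U.\tag{8}$$

**(2) Penalty.** The coefficients in (2) are nondecreasing in $t$, and $\phi_r,\chi\in[-1,0]$. By (8), the first two terms of (3) total at most $\log K+3U+V$. Moreover, $\log K\le\sum_rw_r\le U$, since $P_{[r]}\ge w_r$.

**(3) Curvature.** Let $i$ hold $(k,r)$. For $x<1/r$, its own term in (2) has second derivative $\frac12\beta_{t,i}x^{-3/2}$.

For $x\ge1/r$, consider the indices $r'\in[r/2,r]$, of which there are at least $r/2$. By (6), the coefficient of $\phi_{r'}$ is at least $2^k\sqrt{w_r}$. Its second derivative in one coordinate is
$$\frac{r'}4(1+r'x)^{-3/2}\ge\frac r8(2rx)^{-3/2}.$$
Therefore $\psi''_{t,i}(x)\ge\beta_{t,i}x^{-3/2}/46$ for almost every $x\in(0,1]$.

If $i$ is heavy with scale $l$, the term $\sqrt{Q_{t,l}}\,\phi_{2^l}$ also gives $\psi''_{t,i}(x)\gtrsim\sqrt{Q_{t,l}}/p_{t,i}$ for $x\le ep_{t,i}$.

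**(4) One step.** Take $z_{t,i}=\hat\ell_{t,i}-\hat\ell_{t,j_t}$. The leader is always requested, so $z_{t,i}\ge-1$, and $\mathrm{st}_{t,j_t}=0$. The conditional mean of $z_{t,i}^2$ is at most $2/q_{t,i}$.

The entropy term gives $\psi''_{t,i}(x)\ge1/x$. For $x>p_{t,i}$, the function maximized in $\mathrm{st}_{t,i}$ thus has derivative at most $1-\log(x/p_{t,i})$. Its maximum is therefore attained at some $x\le ep_{t,i}$. If $\psi''_{t,i}\ge h$ on this range, then $\mathrm{st}_{t,i}\le z_{t,i}^2/(2h)$.

It follows that the conditional mean of $\mathrm{st}_{t,i}$ is $\lesssim f_{t,i}^2/q_{t,i}$ for every challenger. For a heavy challenger of scale $l$ with $q_{t,i}=1$, it is also $\lesssim p_{t,i}/\sqrt{Q_{t,l}}$. We sum these bounds along each sample path in three cases.

**(4-i) Light challengers with $q_{t,i}=1$.** Since $p_{t,i}\le1/r\le w_r$, we have $f_{t,i}^2\le2^{-k}\sqrt{w_r}\,x_{k,r}(t)$. By (7) and (8), the total is at most $16U$.

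**(4-ii) Heavy challengers with $q_{t,i}=1$.** Since $Q_{t+1,l}\le2Q_{t,l}$, the total is at most
$$\sum_{l,t}\frac{Q_{t+1,l}-Q_{t,l}}{\sqrt{Q_{t,l}}}\lesssim V.$$

**(4-iii) Challengers with $q_{t,i}<1$.** Their contribution in round $t$ is at most $F_t^2/M$. Let $N_k=|\{i:P_i\ge4^k\}|$ and
$$\Lambda_k(t)=2^{-k/2}\sum_{r\le N_k}r^{-1/4}x_{k,r}(t)^{3/4}.$$
Since $w_r\ge1/M$, we have $F_t^2/M\le M^{-1/2}(\sum_k\Lambda_k(t))^2$.

We bound two norms of the sequence $\Lambda_k=(\Lambda_k(t))_{t\le T}$. The triangle inequality and (7) give $\|\Lambda_k\|_{4/3}\lesssim2^kN_k^{3/4}$.

For the second norm, let $X_j(t)\le1$ be the sum of $x_{k,r}(t)$ over $2^j\le r<2^{j+1}$. By Hölder's inequality, these indices contribute at most $2^{-k/2}X_j(t)^{3/4}$ to $\Lambda_k(t)$. Since $\sum_tX_j(t)^3\le\sum_tX_j(t)\le8\cdot4^k2^j$,
$$\|\Lambda_k\|_4\le\sum_{j\ge0:\,2^j\le N_k}(8\cdot2^j)^{1/4}\lesssim N_k^{1/4}.$$
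Put $b_k=2^kN_k$. For $k\le k'$, Hölder's inequality now yields
$$\sum_t\Lambda_k(t)\Lambda_{k'}(t)\lesssim b_k^{3/4}b_{k'}^{1/4}2^{-(k'-k)/4}\le(b_k+b_{k'})2^{-(k'-k)/4}.$$
Summing over $k\le k'$ gives
$$\sum_t\frac{F_t^2}M\lesssim M^{-1/2}\sum_kb_k\le2M^{-1/2}\sum_i\sqrt{P_i}\le2U.$$

The estimates $\hat\ell_t$ are unbiased, so taking expectations in (3) completes the proof. ∎

### B.2 Proof of Lemma 6: From clocks to gaps

Let $\bar\Delta$ be $\Delta$ with its zero entry replaced by $\Delta_{(2)}$, and put $\hat G=\sum_t\Delta(p_t)$. Since $w_1\le2w_2$,
$$\sum_rw_r\le\sum_r\frac{w_r}{\bar\Delta_{(r)}}\le3S_M.$$
When $u$ is a challenger, $p_{t,u}\le p_{t,j_t}$ and $\Delta_{j_t}\ge\Delta_{(2)}$. Hence $\bar\Delta_u(P_u-w_u)\le\hat G$. The rearrangement inequality gives
$$\Sigma:=\sum_r\bar\Delta_{(r)}P_{[r]}\le\sum_i\bar\Delta_iP_i\le3S_M+2\hat G.$$
By the Cauchy–Schwarz inequality, $U\le\sqrt{3S_M\Sigma}$.

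To bound $V$, fix $l$ and put $m=2^l$. A heavy challenger $i$ of scale at least $l$ holds a ticket $(k,r)$ with $r>m$. Then $P_{t,i}\le4P_{[m]}$ by (6), and $p_{t,i}\le1/m\le P_{[m]}$. Its total probability over all such rounds is therefore at most $\min\{P_i,5P_{[m]}\}$. Summing over the arms,
$$\sum_{l'\ge l}(Q_{l'}-1)\le5mP_{[m]}+\sum_{r>m}P_{[r]}\le10\sum_{r>m/2}P_{[r]}.$$
Let $\delta_l=\Delta_{(2^{l-1}+1)}$ for $l\ge1$, and $\delta_0=0$. Multiplying by $\delta_l-\delta_{l-1}$ and summing over $l$ gives $\sum_l\delta_l(Q_l-1)\le10\Sigma$.

We have $1/\delta_1\le2H$. For $l\ge2$, we have $1/\delta_l\le\sum_{2^{l-2}<r\le2^{l-1}}2/(r\Delta_{(r)})$. Thus $\sum_l\delta_l\le\sum_l1/\delta_l\le4H$, and
$$V\le\Big(\sum_l\frac1{\delta_l}\Big)^{1/2}\Big(\sum_l\delta_lQ_l\Big)^{1/2}\le\sqrt{4H(4H+10\Sigma)}.$$
Since $H\le S_M$, the lemma follows. ∎

## C Proof of Theorem 2: Regret of soft racing

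In this appendix, we name the arms so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. The main step concerns one group.

**Lemma 7.** *If the environment is $C$-close to $\Delta$, then Algorithm 2 satisfies $G_T\lesssim W+C$.*

*Proof of Theorem 2.* Let $W^*$ be the value of $W$ for the group containing arm $1$, with $W^*=0$ if that group is a singleton. Let $X_k$ count the arms among $2,\dots,k$ in this group. Then $W^*\le2\max_{k\ge2}X_k/\Delta_k$.

The maximum over $k\le M$ has expectation at most $\sum_{k=2}^M1/(M\Delta_k)\le H$. For $k>M$, we have $X_k/\Delta_k\le WX_k/(k-1)$. Doob's inequality for the reverse martingale $X_k/(k-1)$ gives
$$\mathbb E\max_{k>M}\frac{X_k}{k-1}\le\frac2M\sqrt{\mathbb EX_{M+1}^2}\le\frac{2\sqrt2}M.$$
Therefore $\mathbb EW^*\lesssim H+W/M$. Applying Lemma 7 conditionally on the groups, the arms played by this group have expected total gap $G^*\lesssim H+W/M+C$.

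Give each nonempty group the smallest gap of its members. The $k$-th smallest of these values is at least $\Delta_k$, and there are at most $M$ groups. Their value of $S_M$ is thus at most $2H$. Apply Theorem 1 to the upper layer, conditionally on the groups, and then use Jensen's inequality. Comparing with the group of arm $1$, we obtain
$$G_T-G^*-2C\lesssim H+\sqrt{HG_T}.$$
If there is only one group, the upper layer has no regret. Hence $G_T\lesssim H+W/M+C$, and (1) concludes the proof. ∎

### C.1 Proof of Lemma 7: Summation over epochs

Write $\Phi(\gamma)=\Phi(\gamma;\Delta)$. The function $\sqrt\gamma\,\Phi(\gamma)$ is nonincreasing, $\gamma^2\Phi(\gamma)$ is nondecreasing, and $\Phi(1)=K+1$. Define $\bar\gamma_s$ by $23\Phi(\bar\gamma_s)=B_s$. Then
$$\bar\gamma_0\ge1,\qquad\bar\gamma_{s+1}\ge\bar\gamma_s/4.\tag{9}$$
Let $\rho_s$ be the sum of $c_t$ over epoch $s$, divided by $L_s$. For a fixed $m\in[K]$, put $D_s=\frac1m\sum_{i\le m}d_{s,i}$.

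We call a nonnegative random variable a *noise term of epoch $s$* if it is determined by the end of that epoch and its fourth moment, conditionally on the earlier epochs, is at most a universal constant. This constant must not depend on $\kappa$.

**Lemma 8.** *There is a noise term $\xi_s$ such that $\Delta(y_s)\le\Delta_m+\kappa m^{-3/8}\xi_sD_s+2\rho_s$.*

**Lemma 9.** *There is a noise term $\zeta_s$ such that $D_{s+1}\le(\frac18+\kappa\zeta_s)D_s+5\Delta_m+\bar\gamma_s+18\rho_s$.*

These lemmas are proved in Sections C.2 and C.3.

**(1) Separating noise and corruption.** Fix $\kappa$ so that $\alpha_s=\frac18+\kappa\zeta_s$ has conditional $L^4$ norm at most $1/6$. By Lemma 9, $D_s\le D'_s+D''_s$, where $D'_0=1$, $D''_0=0$, and
$$D'_{s+1}=\alpha_sD'_s+5\Delta_m+\bar\gamma_s,\qquad D''_{s+1}=\alpha_sD''_s+18\rho_s.$$
Induction and (9) give
$$\|D'_s\|_{L^4}\le6\Delta_m+12\bar\gamma_s,\qquad\mathbb ED''_s\lesssim\sum_{j<s}6^{j-s}\mathbb E\rho_j.$$
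These bounds hold for each $m$. For a given $s$, choose the $m$ attaining the deterministic quantity
$$\eta_s=\min_{m\in[K]}\{\Delta_m+m^{-3/8}\bar\gamma_s\}.$$
Lemma 8 then gives $\Delta(y_s)\le Y'_s+Y''_s$ for nonnegative variables with $\|Y'_s\|_{L^4}\lesssim\eta_s$ and $\mathbb EY''_s\lesssim\sum_{j\le s}6^{j-s}\mathbb E\rho_j$.

**(2) Rounding.** We always have $\Delta(\bar y_s)\le2\Delta(y_s)$. If $\Delta(y_s)<\Delta_2/2$, then $y_{s,1}>1/2$ and $\Delta(\bar y_s)=0$. Hence $\Delta(\bar y_s)\le4(\Delta(y_s)-\Delta_2/4)_+$, which gives
$$\mathbb E\Delta(\bar y_s)\lesssim\min\{\eta_s,\eta_s^4/\Delta_2^3\}+\mathbb EY''_s.$$
Epoch $0$ costs at most $3L_0\lesssim K\le W$. The distribution $\bar y_s$ is played for at most $6L_s$ rounds, and only if epoch $s$ ends before round $T$. Over these epochs, $\sum_sL_s\mathbb EY''_s\lesssim\sum_sL_s\mathbb E\rho_s\le C$. Therefore
$$G_T\lesssim W+C+\int_0^\infty\min\{1,\epsilon^3/\Delta_2^3\}\sum_sB_s\mathbb 1[\eta_s>2\epsilon]\,\mathrm d\epsilon.\tag{10}$$

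**(3) The integral.** Let $m(\epsilon)=|\{i:\Delta_i\le\epsilon\}|$. If $\eta_s>2\epsilon$, then $\bar\gamma_s>\epsilon\,m(\epsilon)^{3/8}$, and so $B_s\le23\,m(\epsilon)^{-3/16}\Phi(\epsilon)$. The sum in (10) is thus $\lesssim m(\epsilon)^{-3/16}\Phi(\epsilon)$.

For $x\ge\Delta_2$, we have $m(x)\le Wx$. Hence, for $\epsilon\ge\Delta_2$,
$$\Phi(\epsilon)\le2\epsilon^{-1/2}\sum_i(\Delta_i\vee\epsilon)^{-3/2}=3\epsilon^{-1/2}\int_\epsilon^\infty m(x)x^{-5/2}\,\mathrm dx\le\frac{6W}\epsilon.\tag{11}$$
For $\epsilon<\Delta_2$, we have $\Phi(\epsilon)\le(\Delta_2/\epsilon)^2\Phi(\Delta_2)$. This range contributes $\lesssim\Delta_2\Phi(\Delta_2)\le6W$ to (10).

Split the remaining range at $b_j=\Delta_{2^j}$ for $j\ge1$, with $b_j=\infty$ when $2^j>K$. On $[b_j,b_{j+1})$ we have $m(\epsilon)\ge2^j$. In the integral of $\Phi$ over this interval, the term $\epsilon^{-2}$ and the arms $i<2^{j+1}$ contribute at most $2^{j+1}/b_j\le2W$. By (11), the other arms, if any, contribute at most
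$$2b_{j+1}^{1/2}\sum_{i\ge2^{j+1}}\Delta_i^{-3/2}\le2b_{j+1}\Phi(b_{j+1})\le12W.$$
The remaining range therefore contributes $\lesssim W\sum_j2^{-3j/16}\lesssim W$. ∎

### C.2 Proof of Lemma 8: Quality of the reference

We condition on the earlier epochs and drop the index $s$. The definitions give
$$n=1+\sum_i(\gamma/d_i)^{3/2},\qquad\pi_i\ge\frac{(\gamma/d_i)^{3/2}}n,\qquad\sqrt{n/L}=\kappa\gamma.\tag{12}$$
For every $k\ge0$, let $\sigma_k=\sqrt{2^k/(\omega_kL)}$.

**(1) One race.** Condition on the draws $a_1,a_2,\dots$. Consider a race $k$ with $\sigma_k\le1$ and an arm $v\in A_k$. Write $a=|A_k|\le2^k$, $\omega=\omega_k$ and $\beta=\sqrt{L/\omega}$. Its loss estimates are nonnegative, so (3) with $z_t=\hat\ell_t$ gives
$$\sum_t\langle p_t-\mathbf e_v,\hat\ell_t\rangle\le2\beta\sqrt a+\beta^{-1}\sum_{t,i}p_{t,i}^{3/2}\hat\ell_{t,i}^2.$$
The mixture probability $(p_{t,i}+1/a)/2$ is at least both $p_{t,i}/2$ and $\sqrt{p_{t,i}/a}$. Each served round therefore adds at most $2\sqrt a/\omega^2$ to the last sum. The number of served rounds is binomial with mean $\omega L\ge1$, so the right side has $L^4$ norm $\lesssim L\sigma_k$.

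Both $\langle p_t,\hat\ell_t\rangle$ and $\hat\ell_{t,v}$ lie in $[0,2a/\omega]$. By (4), replacing $\hat\ell_t$ by $\mu_t$ on the left adds an error with $L^4$ norm $\lesssim L\sigma_k$. Consequently,
$$\Delta(x_k)\le\Delta_v+\sigma_k\xi'+2\rho',$$
where $\xi'$ has bounded fourth moment given the draws, and $\rho'$ is the part of $\rho$ from the first block.

**(2) Selection.** By (5), the estimation error for $x_j$ is $2\cdot2^{j/4}Z_j/\sqrt L$. For all $j$ simultaneously, this is at most $(2^{j/2}+\xi'')/\sqrt L$, where
$$\xi''=\sum_j(2\cdot2^{j/4}Z_j-2^{j/2})_+\le8\sum_j2^{-j/4}Z_j^3.$$
Thus $\xi''$ has bounded fourth moment given the first block. The selection rule gives
$$\Delta(y)\le\Delta(x_k)+2(2^{k/2}+\xi'')/\sqrt L+2(\rho-\rho').$$
Since $2^{k/2}/\sqrt L\le\sigma_k$,
$$\Delta(y)\le\Delta_v+\sigma_k(2+\xi'+2\xi'')+2\rho.\tag{13}$$
If $\sigma_k>1$, then (13) holds trivially with $\xi'=0$. This includes the indices $k$ for which no race is run.

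**(3) Choice of the race.** Let $N$ be the first index with $a_N\in[m]$. It is geometric with parameter $\pi([m])$. By (12) and Jensen's inequality, $\pi([m])\ge m(\gamma/D)^{3/2}/n$.

Take $v=a_N$ and the smallest $k$ with $2^k\ge N$. Then
$$z:=2^k/n\le2N\pi([m])\,(D/\gamma)^{3/2}/m.$$
Since $D\ge\gamma$ and $\frac32\cdot\frac58\le1$,
$$\sigma_k=\sqrt{13}\,\kappa\gamma\max\{z^{3/8},z^{5/8}\}\le\sqrt{13}\,\big(1+2N\pi([m])\big)\,\kappa Dm^{-3/8}.$$
The variable $N\pi([m])$ has bounded fourth moment and is determined by the draws. Substituting this bound into (13) proves the lemma. ∎

### C.3 Proof of Lemma 9: Contraction of the gap estimates

We again drop the index $s$ from quantities of the current epoch. By (12), we have $(L\pi_i)^{-1/2}\le\kappa d_i$ and $L^{-1/2}\le\kappa\gamma$. Thus (5) provides noise terms $Z_0,\dots,Z_K$ such that
$$|\hat m_i-\hat m_0-\Delta_i+\Delta(y)|\le\kappa d_iZ_i+\kappa\gamma Z_0+2\rho.\tag{14}$$
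Let $\mathcal X=\{i:\kappa Z_i>1/4\}$, and let $E$ be the event $\{\pi(\mathcal X)>1/64\}$. Markov's inequality gives $\mathbb P[E]\lesssim\kappa^4$, so $\mathbb 1[E]/\kappa$ is a noise term. Put
$$\gamma'=\max\big\{\gamma/8,\ \bar\gamma,\ 4(\Delta(y)+\kappa\gamma Z_0+2\rho)\big\}.$$

**(1) Outside $E$.** We claim that $g_{s+1,i}\vee\gamma'\ge(\Delta_i\vee\gamma')/8$ for $i\notin\mathcal X$. This is clear if $\Delta_i\le\gamma'$. If $\Delta_i\le d_i$, it follows from $g_{s+1,i}\ge d_i/8$. Otherwise (14) gives $g_{s+1,i}\ge\Delta_i-\gamma'/4-d_i/4\ge\Delta_i/2$.

For $i\in\mathcal X$, we use $g_{s+1,i}\ge d_i/8$ and $\gamma'\ge\gamma/8$. Since $8^{3/2}\le23$, outside $E$ we obtain
$$\Phi(\gamma';g_{s+1})\le23\Phi(\gamma')+64B\pi(\mathcal X)\le2B=B_{s+1}.$$
Hence $\gamma_{s+1}\le\gamma'$.

**(2) In every case.** The bound $g_{s+1,i}\ge d_i/8$ gives $\Phi(x;g_{s+1})\le23\sqrt{\gamma/x}\,B$ for $x\ge\gamma$. Hence $\gamma_{s+1}\le133\gamma$.

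**(3) Conclusion.** Recall that $d_{s+1,i}=\max\{\hat m_i-\hat m_0,\ d_i/8,\ \gamma_{s+1}\}$ and $\gamma\le d_i$. The two cases and (14) give
$$d_{s+1,i}\le\Delta_i+d_i\Big(\frac18+\kappa Z_i+5\kappa Z_0+133\cdot\mathbb 1[E]\Big)+\bar\gamma+4\Delta(y)+10\rho.$$
Average over $i\le m$ and bound $\Delta(y)$ by Lemma 8. The average of $d_iZ_i$ is $D$ times a convex combination of noise terms, with weights fixed before the epoch. This combination is a noise term, which proves the lemma. ∎

## D Proof of Theorem 3: Combination of the components

By Section 2.3, it suffices to work with requests. Let $R^{\mathrm{RC}}$ and $R^{\mathrm{SR}}$ be the regrets of the two sequences of proposals. The quantities $R_T$ and $G_T$ refer to the combined policy.

After the proposals of round $t$ are added to the past, the disagreement rounds are predictable. In such a round, let $x_t\le1/2$ be the smaller of the two probabilities used by the two-armed copy of RC. In other rounds let $x_t=0$. For this copy, $V=0$ and $U\lesssim\sqrt{1+\sum_tx_t}$. Lemma 5 gives
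$$R_T-\min\{R^{\mathrm{RC}},R^{\mathrm{SR}}\}\lesssim1+\sqrt{\mathbb E\sum\nolimits_tx_t}.\tag{15}$$

**(1) Arbitrary environments.** Put $\varphi=K/M+\log K$. Theorem 1 with $\Delta=(0,1,\dots,1)$ and (15) give $R_T\lesssim\varphi+\sqrt{\varphi T}$. Together with $R_T\le T$, this proves the first claim.

**(2) Environments close to $\Delta$.** When the proposals differ, one of them is suboptimal and is played with probability at least $x_t$. Hence $\mathbb E\sum_tx_t\le G_T/\Delta_{(2)}\le2HG_T$.

We now use the self-bounding argument (Wei and Luo, 2018; Zimmert and Seldin, 2021). By (1), the right side of (15) is $\lesssim H+\sqrt{H(R_T+C)}$. Similarly, Theorem 1 gives $R^{\mathrm{RC}}\lesssim S_M+\sqrt{S_M(R^{\mathrm{RC}}+C)}$, and therefore $R^{\mathrm{RC}}\lesssim S_M+\sqrt{CS_M}$.

Substituting this bound and Theorem 2 into (15) and solving for $R_T$, we obtain both
$$R_T\lesssim S_M+\sqrt{CS_M}\qquad\text{and}\qquad R_T\lesssim H+W/M+C.$$
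Use the first when $C\ge S_M$ and the second otherwise. ∎

## E Proof of Theorem 4: Lower bound

We write $\Delta_k$ for $\Delta_{(k)}$. For $|\theta|\le1/16$, let $\nu_\theta$ have density $1+12\theta(x-1/2)$ on $[0,1]$. Its mean is $1/2+\theta$ and its density is at least $1/2$, so
$$\mathrm{KL}(\nu_\theta\|\nu_{\theta'})\le\chi^2(\nu_\theta\|\nu_{\theta'})\le24(\theta-\theta')^2.\tag{16}$$
Below, losses are conditionally independent across arms, and an uncorrupted arm with gap $\theta$ has law $\nu_\theta$.

The quantile functions of $\nu_\theta$ and $\nu_{\theta'}$ differ by at most $3|\theta-\theta'|$ everywhere. Hence the environments of Section E.3 can also be produced by changing realized i.i.d. losses by $O(C)$ in total supremum norm.

We prove three lower bounds, each by averaging over environments in $\mathcal E(\Delta,C)$.

### E.1 The term $W/M$

Fix $k\ge2$. Choose the best arm uniformly from $[k]$. Give the other arms in $[k]$ the gap $\Delta_k$, and the remaining arms the gap $1/16$. Let $\mathbb P_i$ be the law of the interaction when $i$ is best, and let $\mathbb P_0$ be the law when all arms in $[k]$ have distribution $\nu_{\Delta_k}$.

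By (16) and the chain rule, the average over $i$ of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ for the first $t-1$ rounds is at most $24\Delta_k^2M(t-1)/k$. Pinsker's inequality gives
$$\frac1k\sum_{i\le k}\mathbb P_i[I_t=i]\le\frac1k+\sqrt{\frac{12\Delta_k^2M(t-1)}k}\le\frac34$$
whenever $t-1\le k/(192M\Delta_k^2)$. The average regret is thus $\gtrsim k/(M\Delta_k)$. Maximizing over $k$ gives $W/M$.

### E.2 The term $H$

Here we may let the agent observe all losses. Put $\epsilon_j=8^{-j}/16$ for $j\ge0$. Round each positive gap up to the nearest $\epsilon_j$, obtaining $\Delta'$, and assign the gaps to the arms by a uniform permutation. Let $n_j=|\{k:\Delta'_k\le\epsilon_j\}|$ and $h_j=(\log n_j)/\epsilon_j$. Then
$$\sum_jh_j\ge\sum_j\frac1{\epsilon_j}\sum_{k=2}^{n_j}\frac1k\ge\sum_{k\ge2}\frac1{k\Delta'_k}\ge\frac H8.$$
Call $j$ *steep* if $n_j\ge2$ and $n_{j+1}\le n_j^{1/4}$. Every other $j$ satisfies $h_j\le h_{j+1}/2$. The sum of $h_j$ over steep indices is therefore at least $H/16$.

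Fix a steep $j$, and write $n=n_j$, $m=n_{j+1}$ and $\epsilon=\epsilon_j$. Fix a rank $k\le m$. Condition on the positions of all ranks except $k$ and the $n-m$ ranks with gap $\epsilon$. The position of $k$ is then uniform over $N=n-m+1\ge n/m$ arms.

Let $\mathbb P_i$ be the law when this position is $i$, and let $\mathbb P_0$ give all $N$ arms the distribution $\nu_\epsilon$. By (16), the likelihood ratio for the first $t-1$ rounds has second moment at most $e^{24\epsilon^2(t-1)}$ under $\mathbb P_0$. The Cauchy–Schwarz inequality gives
$$\frac1N\sum_i\mathbb P_i[I_t=i]\le\frac{e^{12\epsilon^2(t-1)}}N\sum_i\sqrt{\mathbb P_0[I_t=i]}\le\frac{e^{12\epsilon^2(t-1)}}{\sqrt N}.$$
Summing over $k\le m$, the probability of playing a gap below $\epsilon$ in round $t$ is at most
$$m^{3/2}n^{-1/2}e^{12\epsilon^2(t-1)}\le n^{-1/16}\le2^{-1/16}$$
whenever $t-1\le(\log n)/(192\epsilon^2)$.

The expected number of rounds with gap at least $\epsilon_j$ is thus $\gtrsim(\log n_j)/\epsilon_j^2$. Each rounded gap $x$ equals $\frac78\sum_j\epsilon_j\mathbb 1[x\ge\epsilon_j]$. Summing over steep $j$ shows that the average regret is $\gtrsim H$.

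### E.3 The corruption term

Assume $C>0$. Let $L=\lfloor\log_2K\rfloor$. For $l\in[L]$, put $\delta_l=\Delta_{2^l}$ and $\varphi_l=1+2^l/M$. Grouping ranks into dyadic intervals gives
$$\bar S:=\sum_{l=1}^L\frac{\varphi_l}{\delta_l}\ge S_M.$$
For a small universal constant $a>0$, set
$$\tau=\frac C{3\bar S},\qquad\lambda=\min\Big\{\frac18,\sqrt{\frac a\tau}\Big\},\qquad\epsilon_l=\lambda\delta_l,\qquad T_l=\Big\lfloor\frac{\tau\varphi_l}{\delta_l^2}\Big\rfloor.$$

**(1) Construction.** Arrange $2^L$ arms in a knockout tournament, and decide every match in advance by an independent fair coin. The stages are numbered $l=L,L-1,\dots,1$, so stage $l$ has $2^l$ participants and $2^{l-1}$ matches. The champion is the best arm $u$. Losers of stage $l$ have gap $\delta_l$, and arms outside the tournament have gap $1/16$. The sorted gaps are at least those of $\Delta$.

The environment runs the stages in this order, spending $T_l$ rounds on stage $l$. Each match of the current stage starts *open*. While it is open, its winner has law $\nu_{-\epsilon_l}$ and its loser has law $\nu_{\epsilon_l}$. Let $\Lambda$ be the log-likelihood ratio between its two possible outcomes, computed from the agent's observations of the open match. Once $|\Lambda|\ge1/2$, the match *closes*, and both arms have law $\nu_0$ for the rest of the stage.

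Arms that do not participate in the current stage are uncorrupted, and there is no corruption after the last stage. During stage $l$ we have $c_t\le3\delta_l$. The total corruption is therefore at most $3\tau\bar S=C$ on every sample path.

**(2) The agent's loss.** Since $\epsilon_l\le1/128$, one observation changes $\Lambda$ by at most $13\epsilon_l$. Each match has at most two observations per round, so $|\Lambda|\le1$ at all times.

Condition on the agent's history and the coins of the earlier stages. The coins of the current stage are then independent, each with its own log-odds $\Lambda$. Every arm therefore has posterior mean loss at least $1/2-\epsilon_l\tanh(1/2)$. In particular,
$$\mathbb E\mu_{t,I_t}\ge\frac12-\frac{\epsilon_l}2.$$

**(3) The champion's loss.** Condition on the coins, and orient $\Lambda$ toward the true outcome. By (16), each observation adds a drift in $[0,96\epsilon_l^2]$ and a centered term with variance at most $169\epsilon_l^2$. For the match to close, the total drift or the absolute value of the martingale part must reach $1/4$.

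Let $N$ be the number of observations of this match during the stage. Markov's inequality and Doob's inequality show that it closes with probability $\lesssim\epsilon_l^2\,\mathbb EN$. The average of $N$ over the matches is at most
$$\frac{T_l\min\{2^l,M\}}{2^{l-1}}\le\frac{4T_l}{\varphi_l}.$$
The coins of the later stages have not affected any loss so far. Hence the match containing $u$ is uniform and independent of which matches close. It closes with probability $\lesssim\epsilon_l^2T_l/\varphi_l\le\lambda^2\tau\le a$. Choose $a$ so that this probability is at most $1/4$. Then, throughout the stage,
$$\mathbb E\mu_{t,u}\le\frac12-\frac{3\epsilon_l}4.$$

**(4) Regret.** Each round of stage $l$ adds at least $\epsilon_l/4$ to the average regret against $u$, and rounds after the last stage add a nonnegative amount. For $T\ge\sum_lT_l$, the average regret is at least
$$\frac14\sum_lT_l\epsilon_l\ge\frac{\lambda\tau\bar S}4-L\ge c\min\{C,\sqrt{CS_M}\}-\log_2K$$
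for a universal constant $c>0$.

### E.4 Conclusion

Take $T_0$ larger than the numbers of rounds used in the three constructions. Since $\log K\lesssim H$, the bound of Section E.2 absorbs the term $\log_2K$ in the last display. Combining the three bounds gives $\sup_{\mathcal E(\Delta,C)}R_T\gtrsim\mathcal R(\Delta,C,M)$. ∎
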